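# The Time and Memory Complexity of BLP Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what it costs to estimate the random coefficients logit demand model when no good starting value is supplied. We first characterize its moment function. The function is exponentially close to a polynomial in the taste variances, uniformly in the shares and the number of products. Conversely, correctly specified one-product models approximate every polynomial, up to an exponential scale factor. With $k$ random coefficients whose variances are bounded away from zero, one pass over $T$ markets in any order recovers the entire GMM objective in $O(\log^{k+1}T)$ bits. No pilot estimate, drift condition or identification assumption is needed. We prove that this much memory is necessary on a sorted file, even for point estimation. Finally, estimating the price coefficient is NP-hard under randomized reductions, and it takes time $2^{\Omega(k)}$ under the randomized exponential time hypothesis. This holds with one product, no demand shocks and strong global identification.

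## 1 Introduction

Most empirical work on differentiated products starts from the demand system of Berry, Levinsohn and Pakes (1995), henceforth BLP. Its nested fixed point (NFP) estimator minimizes a nonconvex GMM objective, and each evaluation inverts the share equations of every market. Two difficulties follow. The data must be read many times, and the optimizer may stop in the wrong place.

Lu, Seo, Shin and Zhang (2026) address the first difficulty. Their stochastic nested fixed point (SNFP) estimator reads each market once, carries a fixed number of running quantities, and has the limit distribution of NFP. The guarantee assumes that markets arrive in random order, that a consistent pilot estimate is available, and that the scaled population moment points toward the truth from everywhere in the parameter space.

These conditions matter. The scanner data in their application are sorted by store and week, and they report that a pilot taken from the top of the file does not work. In their opening simulation the objective is nearly flat, a case in which the researcher needs the whole objective for inference. The pilot and the drift condition also set the second difficulty aside.

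This paper asks what is possible without these conditions. It makes three contributions.

First, we characterize the BLP moment function (Theorem 1). As a function of the variances of the random coefficients, it is within $Ce^{-cn}$ of a polynomial of degree $n$. In the other direction, every polynomial of degree $n$, scaled by $e^{-Cn}$, is close to a BLP moment function. The model therefore places no qualitative restriction on the GMM landscape beyond smoothness. In particular, the drift condition can fail for every scaling matrix in a globally identified model.

Second, we find the order of the memory needed for one-pass estimation. Our tabulated nested fixed point (TNFP) algorithm returns the sample moment function on the whole parameter space, for any file in any order (Theorem 2). To come within a fixed fraction of sampling error, it uses a bounded expected number of inversions per market and $O(\log^{k+1}T)$ bits. No one-pass estimator with a polynomial convergence rate can use less on a sorted file (Theorem 3).

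Third, we show that no polynomial-time algorithm can supply the pilot in general, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4). The result concerns estimation by any method. It holds in correctly specified, globally well-conditioned models in which $O(k\log k)$ markets reveal the entire population. To our knowledge, it is the first hardness result for BLP estimation.

The lower bounds are worst-case statements, and they do not say that typical applications are hard. The paper contains no numerical experiments.

### Related Literature

The paper draws on two literatures. The first concerns the computation of BLP. Knittel and Metaxoglou (2014) document sensitivity to starting values. Dubé, Fox and Su (2012), Conlon and Gortmaker (2020), and Aguirregabiria, Liu and Luo (2026) improve the full-sample iteration. Chen et al. (2023, 2025) and Nguyen (2026) develop stochastic GMM, and Forneron and Zhong (2023) obtain global convergence under rank conditions. Our results show that correct specification and strong identification cannot replace such shape conditions. Salanié and Wolak (2022) expand the demand inversion around zero variance. We show that the coefficients of this expansion grow factorially, and this growth drives Theorem 1(ii). McFadden and Train (2000) prove a different universality result, in which the mixing distribution is free. Here it is normal throughout.

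The second literature concerns approximation and streaming, and it supplies several of our tools:

- Polynomial summaries of a likelihood appear in Huggins, Adams and Broderick (2017), the closest antecedent of TNFP.
- Sampling fine interpolation levels rarely is due to Heinrich (2001), and the randomized telescoping sum follows Rhee and Glynn (2015).
- The recombination step in Corollary 3 follows Litterer and Lyons (2012).
- Extracting monomials from rescalings of one function goes back to Leshno et al. (1993) and Mhaskar (1996).
- The exponent $k+1$ is that of the entropy of analytic functions (Kolmogorov and Tikhomirov, 1959). We turn it into a memory bound by the standard index argument (Kremer, Nisan and Ron, 1999).

Guha and McGregor (2009) separate random from adversarial order for quantiles, and Quan and Lin (2022) bound the memory of one-pass nonparametric regression.

Section 2 describes the model and Section 3 the algorithm. Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

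## 2 Discrete Choice Model and the BLP Moment Function

### 2.1 Setup

Market $t$ has $J_t$ products and an outside good. Consumer $i$ obtains utility
$$
U_{ijt}=\delta_{jt}+\sum_{l=1}^k x_{jtl}\sqrt{v_l}\,\nu_{il}+\varepsilon_{ijt},\qquad \delta_{jt}=x_{jt}'\beta+\xi_{jt},
$$
and $U_{i0t}=\varepsilon_{i0t}$. Here $\nu_i\sim N(0,I_k)$ and the $\varepsilon_{ijt}$ are i.i.d. type I extreme value. The first $k$ of the $d_x$ characteristics carry random coefficients.

The parameter is $\theta=(\beta,v)\in\Theta=\mathcal B\times\mathcal V$. The set $\mathcal B$ is a compact box, and $\mathcal V=[\underline v,\bar v]^k$ with $0\le\underline v<\bar v$.

Given positive shares $S_{0t},\dots,S_{J_tt}$, a unique vector $\delta_t(v)$ matches them (Berry, 1994). At $v=0$ it is $\delta_{jt}(0)=\log(S_{jt}/S_{0t})$.

### 2.2 The BLP Estimator

With instruments $Z_t\in\mathbb R^{J_t\times d_z}$, the moment of market $t$ is
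$$
g_t(\theta)=Z_t'\delta_t(0)-Z_t'X_t\beta+u_t(v),\qquad u_t(v):=Z_t'\{\delta_t(v)-\delta_t(0)\}.
$$
Write $\bar g_T=T^{-1}\sum_tg_t$ and $\bar m=Eg_t$. NFP minimizes $\|\bar g_T\|_W^2=\bar g_T'W\bar g_T$. The drift condition of Lu et al. (2026), stated in our parametrization, is
$$
(\theta-\theta^*)'A\,\bar m(\theta)\ge c\|\theta-\theta^*\|^2\quad\text{for all }\theta\in\Theta, \tag{1}
$$
where $A=(G'WG)^{-1}G'W$ and $G=\nabla\bar m(\theta^*)$.

A *one-pass estimator with $M$ bits* reads the markets in file order and carries at most $M$ bits from one market to the next. It may know $t$ and $T$, use free randomness, and compute without limit on the current market. We count each computation of $\delta_t(v)$ to polynomial accuracy as one *inversion*.

## 3 The TNFP Algorithm

Only $u_t$ is nonlinear in $\theta$. TNFP tabulates its sum on a sequence of grids. Every market is inverted on the coarsest grid, and a small random fraction of markets is inverted on each finer one.

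The grids come from interpolation operators $I_n$.

- If $\underline v>0$, then $I_n$ is tensor Chebyshev interpolation on $\mathcal V$, of degree $n$ in each variable. Set $k'=k$.
- If $\underline v=0$, then $I_n$ is tensor Chebyshev interpolation of degree $n^2$ in the variables $\log v_l\in[\log\bar v-n,\log\bar v]$. It is evaluated at $\max(v_l,\bar ve^{-n})$. Set $k'=2k$.

In both cases $I_n$ has $O(n^{k'})$ nodes.

> **Algorithm 1 (TNFP).**
>
> *Input:* a file of $T$ markets and a tolerance $\eta\in(0,1/2]$.
>
> *Initialization.* For a large constant $C_2$, set $n_i=2^i\lceil C_2\log(1/\eta)\rceil$ and $\pi_i=2^{-(k'+1)i}$. Let $\ell$ be the first $i\ge0$ with $n_i\ge C_2\log(T/\eta)$. For each $i\le\ell$, create a table of zeros indexed by the nodes of $I_{n_i}$.
>
> *For $t=1,\dots,T$:*
> 1. Add $Z_t'\delta_t(0)$ and $Z_t'X_t$ to running sums.
> 2. Draw $L_t\in\{0,\dots,\ell\}$ independently, with $P(L_t\ge i)=\pi_i$.
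> 3. For each $i\le L_t$, invert market $t$ at the nodes of $I_{n_i}$. Add the values of $(\pi_i^{-1}-\pi_{i+1}^{-1}1\{L_t>i\})\,u_t$ to table $i$.
>
> *Output:*
> $$\hat g(\theta)=\frac1T\Big\{\sum_tZ_t'\delta_t(0)-\sum_tZ_t'X_t\beta+\sum_{i=0}^{\ell}I_{n_i}[\text{table }i](v)\Big\}.$$

We make two remarks. First, the algorithm has no starting value or step size, and tables built from different parts of a file can simply be added. Second, the output is an explicit function of $\theta$. Global search and test inversion need no further access to the data.

## 4 Theory

The upper bounds use one assumption.

**Assumption 1 (Bounded design).** All shares are positive, $\max_{j,l}|x_{jtl}|\le C_0$, and $\sum_j\|z_{jt}\|\le C_0$.

This restricts neither the number of products nor the dependence across markets, and shares may be arbitrarily small. When counting bits we also take $|\log S_{jt}|\le T$.

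The lower bounds hold in a much narrower class.

**Assumption 2 (Well-conditioned model).** Assumption 1 holds, together with the following.

1. There is one product, its share lies in $[1/4,3/4]$, and $d_x\le C_0k$.
2. The instruments are the indicators of a variable $z$, which takes at most $C_0k$ equally likely values. We call these values cells.
3. The true value $\theta^*$ is interior, and $\mathcal B\subseteq[-C_0,C_0]^{d_x}$.
4. The residuals $r_z(\theta)=E[\delta(v)-x'\beta\mid z]$ satisfy
$$
C_0^{-1}\|\theta-\theta^*\|_\infty\le\max_z|r_z(\theta)|\le C_0\|\theta-\theta^*\|_\infty\quad\text{for all }\theta\in\Theta. \tag{2}
$$

Condition (2) implies $E[\xi\mid z]=0$. It also gives global identification with a strength that does not deteriorate with $k$. In the lower bounds, $C_0$ is a large constant depending only on $(\underline v,\bar v)$.

### 4.1 The Shape of the BLP Moment Function

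For a polynomial $Q$, let $\|Q\|_1$ be the sum of the absolute values of its coefficients.

**Theorem 1 (Characterization).**

*(i) Under Assumption 1, there are $C,c>0$, depending only on $(k,C_0,\underline v,\bar v)$, such that for every market and every $n\ge1$,*
$$
\max_j\sup_{v\in\mathcal V}|\delta_{jt}(v)-I_n\delta_{jt}(v)|\le Ce^{-cn}.
$$

*(ii) There is a constant $C_1$, depending only on $\bar v$, with the following property. Let $n\ge1$ and $\eta\in(0,1/2]$. Let $Q$ be a polynomial on $\mathbb R^k$ of degree at most $n$ with $\|Q\|_1\le1$. Then some finitely supported distribution of one-product markets $(x,S)$ satisfies*
$$
\sup_{v\in\mathcal V}\big|\kappa^{-1}E\delta(v)-Q(v)\big|\le\eta,\qquad \kappa=(\eta e^{-n})^{C_1}.
$$
*It is invariant under $x\mapsto-x$, and it has $S\in[1/4,3/4]$ and $\|x\|^2\le1/n$.*

Part (ii) gives an analogue of the Sonnenschein–Mantel–Debreu theorem for the GMM objective.

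**Corollary 1 (Any landscape occurs).** *Let $r\ge1$, and let $\Psi:\mathcal V\to\mathbb R^q$ be $C^r$ with $\Psi(v^*)=0$. Every $C^r$ neighborhood of $\Psi$ contains a function $\tilde\Psi$ such that, for some $a,b>0$,*
$$
\bar m(\beta,v)=\big(a\tilde\Psi(v),\,-b\beta\big)
$$
*is the moment function of a one-product model. This model satisfies Assumption 1, has shares in $[1/4,3/4]$, and has $E[\xi\mid Z]=0$ at $\theta^*=(0,v^*)$.*

A globally identified BLP objective can therefore have any finite number of local minima.

For a second example, take $k=1$, an interior $v^*$, and $\Psi(v)=w(\cos\omega w,\sin\omega w)$ with $w=v-v^*$ and $\omega$ large. The resulting model is globally identified and has a full-rank Jacobian at the truth. The vectors $w\tilde\Psi(v)$, $w\ne0$, lie in no open half-plane through the origin. Hence (1) fails for every matrix $A$.

### 4.2 One Pass in Any Order

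In this subsection, constants depend only on $(k,d_x,d_z,C_0,\Theta)$.

**Theorem 2 (Recovery of the whole objective).** *For every file that satisfies Assumption 1, the output of Algorithm 1 obeys*
$$
E\sup_{\theta\in\Theta}\|\hat g(\theta)-\bar g_T(\theta)\|^2\le\frac{\eta^2}{T},
$$
*where the expectation is over the draws $L_t$. The algorithm uses $O(\log^{k'}(1/\eta))$ inversions per market in expectation and $O(\log^{k'+1}(T/\eta))$ bits.*

**Corollary 2 (Inference).** *Suppose that Assumption 1 holds, and let $\eta\to0$ arbitrarily slowly.*

*(i) If the weighting matrices satisfy $\sup_\theta\|W_T(\theta)\|=O_p(1)$, then*
$$
\sqrt T\sup_\theta\big|\,\|\hat g(\theta)\|_{W_T(\theta)}-\|\bar g_T(\theta)\|_{W_T(\theta)}\big|\to_p0.
$$

*(ii) Suppose that the file is any rearrangement of an i.i.d. sample. Suppose that $\theta^*$ is interior and is the only zero of $\bar m$, that $G$ has full column rank, and that $\Omega=\operatorname{Var}g_t(\theta^*)$ is finite. Then, for positive definite $W$, any minimizer $\hat\theta$ of $\|\hat g\|_W$ satisfies $\sqrt T(\hat\theta-\theta^*)\to_dN(0,A\Omega A')$.*

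Part (ii) is the limit distribution that Lu et al. (2026) obtain for SNFP. It holds here without a pilot, a drift condition, random order or a lower bound on shares.

Part (i) needs no identification. It transfers identification-robust tests, such as that of Stock and Wright (2000), to the one-pass setting. Their weighting matrices can be tabulated in the same pass, because $g_tg_t'$ is quadratic in $\beta$ and $u_tu_t'$ inherits the bounds of Lemma 1 below.

### 4.3 The Memory Cost of a Sorted File

Suppose that an i.i.d. sample is sorted by cell, as a scanner file is sorted by store.

**Theorem 3 (Memory lower bound).** *There are $c,C>0$, depending only on $(\underline v,\bar v)$, with the following property. Let*
$$
n=\Big\lfloor\frac{c\log(1/\epsilon)}{\log(2k)}\Big\rfloor\ge C.
$$
*Suppose that a one-pass estimator with $M$ bits, run on the sorted file, has $P(\|\hat\theta-\theta^*\|_\infty\le\epsilon)\ge2/3$ in every model with $d_x=k+1$ that satisfies Assumption 2 and the drift condition (1). Then, whatever the value of $T$,*
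$$
M\ge\frac n3\binom{n+k}{k}.
$$

The theorem has three consequences.

- For fixed $k$, any polynomial rate in $T$ requires order $\log^{k+1}T$ bits. When $\underline v>0$, TNFP attains the GMM limit distribution with this memory, so the order is exact.
- An estimator that carries a fixed number of $O(\log T)$-bit quantities has worst-case error at least $\exp\{-C(\log T)^{1/(k+1)}\}$. This decays more slowly than every power of $T$.
- If $\log^2T\le k\le T^{c'}$ for a small $c'$, then $\sqrt T$ accuracy requires $T^{\Omega(1)}$ bits, since $\binom{n+k}{k}\ge k^{n/2}$ when $n\le\sqrt k$.

The same construction tells us how far a sample can be reduced if the retained markets are chosen and weighted.

**Corollary 3 (Weighted subsamples).** *Fix $k$, and let $\underline v>0$ and $\epsilon$ be small. Every file that satisfies Assumption 1 contains $O(\log^k(1/\epsilon))$ markets such that a convex combination of their moments is within $\epsilon$ of $\bar g_T$ on all of $\Theta$. They can be found in one pass. For some files, this order cannot be improved.*

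### 4.4 The Time Cost of Many Random Coefficients

The grids of TNFP grow at least exponentially with $k$. The last theorem shows that exponential running time cannot be avoided, even with random order and unrestricted memory.

Let $\mathcal H_k$ be the class of models satisfying Assumption 2 in which each cell contains a single point $(x,S)$. The entries of these points come from a fixed finite set of rationals, specified in the proof. In such a model $\xi\equiv0$, so there is neither endogeneity nor noise. Let $\beta_p$ be the coefficient on the last characteristic, which we call price. An estimator is a randomized algorithm that can draw i.i.d. markets.

**Theorem 4 (Hardness of estimation).** *There is $\epsilon_0>0$ such that the following holds. Consider estimating $\beta_p$ to within $\epsilon_0$, with probability at least $2/3$, in every model in $\mathcal H_k$.*

*(i) This can be done with $O(k\log k)$ markets in time $2^{O(k)}$.*

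*(ii) It cannot be done in time polynomial in $k$, unless $\mathrm{NP}=\mathrm{RP}$.*

*(iii) Under the randomized exponential time hypothesis, there is $c>0$ such that it cannot be done in time $O(2^{ck})$.*

The hypothesis in (iii) states that, for some $c>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

In the hard models every observed share is $1/2$ or $2/3$, and the two candidate values of $\beta_p$ differ by a factor of two. Individual choices can be simulated from the shares, so parts (ii) and (iii) also cover normal mixed logit estimated on a cross section of individual choices.

## 5 Conclusion

The BLP moment function is very smooth, and otherwise it can take almost any shape. Smoothness lets one pass over an arbitrarily ordered file recover the whole GMM objective. The freedom of shape makes the memory of that pass optimal. With many random coefficients, estimation is intractable even under favorable statistical conditions, so a general polynomial-time guarantee must assume more than correct specification and strong identification.

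Three questions remain. When the parameter space includes zero variances, our bounds on the memory exponent are $k+1$ and $2k+1$. We have not determined the trade-off between memory and several passes. It would also be useful to know which economically natural designs exclude the models behind Theorem 4.

# Appendix

## A Notation and Preliminary Lemmas

The constants $C$ and $c$ may change from line to line. The first lemma establishes smoothness of the inversion, uniformly in the shares and the number of products. Its contraction step is in the spirit of the analysis of matrix scaling by Franklin and Lorenz (1989).

**Lemma 1 (Uniform analyticity).** *Under Assumption 1, there are $\rho,C>0$, depending only on $(k,C_0,\bar v)$, such that the following holds for every market and product $j$.*

*(i) As a function of $(\log v_1,\dots,\log v_k)$, the difference $\delta_j(v)-\delta_j(0)$ extends holomorphically to the complex sup-norm $\rho$-neighborhood of $(-\infty,\log\bar v]^k$. It is bounded there by $C$.*

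*(ii) The function $\delta_j$ is $C$-Lipschitz in $(\sqrt{v_1},\dots,\sqrt{v_k})$ on $[0,\bar v]^k$.*

*Proof.* Fix $v\in(0,\bar v]^k$. Treat the outside good as product $0$, with $x_0=0$ and $\delta_0=0$. Let $p_j(\nu)$ be the logit choice probability at $\delta(v)$ and taste $\nu$. Put $q_j=p_j/S_j$, so that $Eq_j=1$.

The function $\log q_j$ is $B$-Lipschitz with $B=2C_0\sqrt{k\bar v}$. With $c_0=Ee^{B\|\nu\|}$, it follows that
$$
c_0^{-1}e^{-B\|\nu\|}\le q_j(\nu)\le c_0e^{B\|\nu\|}. \tag{3}
$$
Since $\delta_j(v)-\delta_j(0)=\log\{q_j(0)/q_0(0)\}$, this difference is at most $2\log c_0$ in absolute value.

Replacing each $v_l$ by $v_le^{\zeta_l}$ amounts to reweighting $\nu$ by
$$
w_\zeta(\nu)=\prod_l\exp\{-\zeta_l/2-(e^{-\zeta_l}-1)\nu_l^2/2\}.
$$
The mean utilities $\delta(v)+y$ match the shares at the new variances exactly when $\Phi(y,\zeta)=0$, where
$$
\Phi_j(y,\zeta)=E\Big[w_\zeta\,q_j\,\frac{e^{y_j}}{\sum_ip_ie^{y_i}}\Big]-1,\qquad j=0,\dots,J.
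$$
For complex $\|y\|_\infty<1/2$, the denominator has modulus at least $2-e^{1/2}$. By (3), $\Phi$ is therefore holomorphic and bounded in sup norm by $C$ on $\{\|y\|_\infty<1/2,\ \|\zeta\|_\infty<1/4\}$. Cauchy's estimates bound its first two derivatives on the ball of half the size, with constants that do not depend on $J$ or $S$.

Because $Ew_\zeta=1$, the map $\Phi$ takes values in $\mathbb H=\{y:\sum_jS_jy_j=0\}$. Moreover $D_y\Phi(0,0)=I-K$, where $K_{ji}=S_iE[q_jq_i]$. The matrix $K$ is stochastic, and (3) gives $K_{ji}\ge c_1S_i$ for a constant $c_1>0$. For $y\in\mathbb H$,
$$
\|Ky\|_\infty=\|(K-c_1\mathbf 1S')y\|_\infty\le(1-c_1)\|y\|_\infty. \tag{4}
$$

Choose a small constant $\rho'$ and then a smaller constant $\rho$. For $\|\zeta\|_\infty<\rho$, the map $y\mapsto y-\Phi(y,\zeta)$ sends the $\rho'$-ball of $\mathbb H$ into itself and contracts it with modulus $1-c_1/2$. Its fixed point $y(\zeta)$ is a uniform limit of holomorphic iterates, and it is real when $\zeta$ is real.

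By uniqueness of the inversion, $\delta_j(v)+y_j(\zeta)-y_0(\zeta)$ extends $\delta_j$. Extensions around different real points agree on their overlap by the identity theorem. This proves (i).

For (ii), differentiate the share equations in $\sqrt{v_l}$, normalizing the derivative $\dot y$ of the mean utilities to lie in $\mathbb H$. This gives
$$
[(I-K)\dot y]_j=-E\Big[q_j\nu_l\Big(x_{jl}-\sum_ip_ix_{il}\Big)\Big].
$$
The right side is bounded by (3), so $\dot y$ is bounded by (4). The bound extends to zero variances by continuity. ∎

The remaining lemmas concern one-product markets. Let $\Lambda$ be the logistic function, and let $F(\delta,\tau)=E\Lambda(\delta+\sqrt\tau\nu)$ with $\nu\sim N(0,1)$. Define $h$ by $F(h(s,\tau),\tau)=s$. A market $(x,S)$ then has
$$
\delta(v)=h\Big(S,\sum_{l\le k}x_l^2v_l\Big).
$$
The function $h$ is smooth on $(0,1)\times[0,\infty)$. Symmetry gives $h(1-s,\tau)=-h(s,\tau)$, and in particular $h(1/2,\tau)=0$. Let $h_n(s)$ be its $n$th Taylor coefficient at $\tau=0$.

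**Lemma 2 (Factorial growth).** *We have $h_1(s)=s-\tfrac12$ and $h_2(s)=\tfrac12s(1-s)(1-2s)$. For each $n\ge1$, some $s_n\in[1/4,3/4]$ satisfies $|h_n(s_n)|\ge(n/400)^n$.*

*Proof.* The heat equation $F_\tau=F_{\delta\delta}/2$ gives
$$
\partial_\tau h=-\tfrac12\,\partial_s(1/\partial_sh).
$$
Let $w=s(1-s)$, so that $h_0'=1/w$. Comparing Taylor coefficients yields
$$
(n+1)h_{n+1}=-\frac12\frac{d}{ds}\Big\{w\sum_{i_1+\dots+i_r=n}\ \prod_{a=1}^r(-wh_{i_a}')\Big\}.
$$
The sum is over ordered tuples of positive integers, and it equals one when $n=0$. The formulas for $h_1$ and $h_2$ follow.

By induction, $h_n$ is a polynomial of degree $2n-1$ with positive leading coefficient $b_n$, where $b_1=1$ and
$$
b_{n+1}=\sum_{i_1+\dots+i_r=n}\ \prod_a(2i_a-1)b_{i_a}\ge(2n-1)b_n.
$$
Thus $b_n\ge(n-1)!\ge(n/2e)^n$. By Chebyshev's theorem, a monic polynomial of degree $d$ has maximum modulus at least $2\cdot8^{-d}$ on an interval of length $1/2$. Hence $\max_{[1/4,3/4]}|h_n|\ge(n/128e)^n$. ∎

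The numbers $b_n=1,1,4,27,\dots$ count connected pairings and are the free cumulants of the normal law (Lehner, 2002). We do not use this fact.

The next lemma shows that the expansion is accurate at order $m$ on an interval of length proportional to $1/m$.

**Lemma 3 (Truncated expansion).** *There are absolute constants $c_*,C>0$ such that, for $m\ge1$, $s\in[1/4,3/4]$ and $0\le\tau\le c_*/m$,*
$$
\Big|h(s,\tau)-\sum_{j=0}^mh_j(s)\tau^j\Big|\le C2^{-m}.
$$

*Proof.* We have $|\Lambda|\le1$ on $|\operatorname{Im}\delta|\le\pi/2$. Hence $|\Lambda^{(r)}|\le r!$ on $|\operatorname{Im}\delta|\le1/2$. Define
$$
F_m(\delta,\tau)=\sum_{j=0}^m\frac{\Lambda^{(2j)}(\delta)}{2^jj!}\tau^j.
$$
On the smaller strip, its $j$th term has modulus at most $(j|\tau|)^j$ for $j\ge1$. For real $\delta$ and $\tau\ge0$, Taylor's theorem and the heat equation give $|F-F_m|\le\{(m+1)\tau\}^{m+1}$.

Let $c_2>0$ be the minimum of $|\Lambda(\delta)-s|$ over $s\in[1/4,3/4]$ and complex $\delta$ with $|\delta-h_0(s)|=1/2$. Choose $c_*\le1/8$ with $4c_*<c_2$.

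For complex $|\tau|\le2c_*/m$, we have $|F_m-\Lambda|\le4c_*$. By Rouché's theorem, the equation $F_m(\cdot,\tau)=s$ has exactly one root $h^{[m]}(\tau)$ within $1/2$ of $h_0(s)$. This root is holomorphic in $\tau$ and real for real $\tau$.

The derivative $F_\delta$ is bounded below on compact real sets. Therefore
$$
|h(s,\tau)-h^{[m]}(\tau)|\le C\{(m+1)\tau\}^{m+1},\qquad 0\le\tau\le c_*/m.
$$
So the two functions share their Taylor coefficients through order $m$, and they differ by at most $C4^{-m}$ on this interval. By Cauchy's estimate on the disc of radius $2c_*/m$, the Taylor tail of $h^{[m]}$ on the interval is at most $2^{-m}$. ∎

The factorial growth in Lemma 2 offsets the shrinking interval in Lemma 3, so monomials can be extracted at exponential cost.

**Lemma 4 (Monomials).** *There is an absolute constant $C$ with the following property. For $1\le n\le m$, some finitely supported signed measure $\mu$ on $[0,1]$, of total variation at most $C^n1.6^m$, satisfies*
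$$
\sup_{t\in[0,1]}\Big|t^n-\int h(s_n,\lambda tc_*/m)\,d\mu(\lambda)\Big|\le C^n0.8^m.
$$

*Proof.* The disc $|\zeta|\le1/25$ lies inside the Bernstein ellipse of $[0,1]$ with parameter $3/2$. A polynomial of degree at most $m$ that is bounded by one on $[0,1]$ is therefore bounded by $1.5^m$ on this disc. By Cauchy's estimate, its $n$th coefficient is at most $25^n1.5^m$.

By the Hahn–Banach and Carathéodory theorems, some finitely supported $\mu_0$ with total variation at most $25^n1.5^m$ satisfies $\int\lambda^jd\mu_0=1\{j=n\}$ for $0\le j\le m$. Set
$$
\mu=\frac{\mu_0}{h_n(s_n)(c_*/m)^n}.
$$
By Lemma 2, its total variation is at most $C^n(m/n)^n1.5^m$. Since $(m/n)^n\le20^ne^{m/20}$ and $1.5e^{1/20}<1.6$, the first claim follows.

Integrating the Taylor polynomial of Lemma 3 against $\mu$ gives exactly $t^n$. The remainder contributes at most $C2^{-m}\cdot C^n1.6^m$. ∎

Finally, fix a small rational $\lambda_0\in(0,1]$ and put
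$$
H(v)=h(2/3,\lambda_0^2v).
$$
By Lemma 2, we can choose $\lambda_0$ so that $H'>0$, $H''<0$ and $\log2\le H\le\log3$ on $[0,2\bar v]$.

## B Proofs of the Theorems

**Proof of Theorem 1.** *Part (i).* We use two facts from Trefethen (2013, Theorems 8.2 and 15.2). If a function is holomorphic and bounded by $C$ inside the Bernstein ellipse with parameter $\varrho$, its Chebyshev interpolant of degree $N$ has error at most $4C\varrho^{-N}/(\varrho-1)$. The interpolation operator has norm at most $1+\log(N+1)$.

Interpolating one variable at a time therefore gives error at most
$$
4Ck\{1+\log(N+1)\}^{k-1}\frac{\varrho^{-N}}{\varrho-1}.
$$
Apply this to $\delta_j(v)-\delta_j(0)$, noting that $I_n$ reproduces constants.

If $\underline v>0$, Lemma 1(i) allows a fixed $\varrho>1$, and $N=n$. If $\underline v=0$, it allows $\varrho=1+c/n$, and $N=n^2$. In the latter case, replacing $v_l$ by $\max(v_l,\bar ve^{-n})$ costs at most $Ce^{-n/2}$ by Lemma 1(ii).

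*Part (ii).* For $1\le j\le n$, polarization gives
$$
v_{l_1}\cdots v_{l_j}=\frac{(j\bar v)^j}{j!}\sum_{\mathcal A\subseteq\{1,\dots,j\}}(-1)^{j-|\mathcal A|}\,t_{\mathcal A}^j,\qquad t_{\mathcal A}=\frac1{j\bar v}\sum_{a\in\mathcal A}v_{l_a}\in[0,1].
$$
The coefficients on the right sum in absolute value to at most $(2e\bar v)^j$.

Apply Lemma 4 to each $t_{\mathcal A}^j$, with a common $m\ge n$. Each argument $\lambda t_{\mathcal A}c_*/m$ equals $\sum_lx_l^2v_l$ for some $x$ with $\|x\|^2\le c_*/(m\bar v)$. The constant monomial is a multiple of the inversion $\log3$ of the market $(0,3/4)$.

Summing over the monomials of $Q$ gives a finite linear combination of market inversions. Its coefficients sum in absolute value to at most $C^n1.6^m$, and it is within $C^n0.8^m$ of $Q$.

Take $m=\lceil C'(n+\log(1/\eta))\rceil$ with $C'$ large. Then the error is at most $\eta$, and $\|x\|^2\le1/n$. For $C_1$ large, the coefficients sum in absolute value to at most $1/\kappa$.

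Multiply the coefficients by $\kappa$. Make each negative coefficient positive by replacing $S$ with $1-S$. Put the remaining probability on $(0,1/2)$, whose inversion is zero. Finally, give $x$ a random sign, which does not change the inversion. ∎

**Proof of Corollary 1.** Polynomials are dense in $C^r(\mathcal V)$. After rescaling, we may assume that each component of $\Psi$ is a polynomial $Q$ with $\|Q\|_1\le1$ and $Q(v^*)=0$.

Apply Theorem 1(ii) with a common fixed $n$, and let $e=\kappa^{-1}E\delta-Q$. Then $\|e\|_\infty\le\eta$. Smoothness of $h$ gives $\|e\|_{C^R}\le C_R\eta^{-C_1}$ for every $R$. Take $R>r(1+C_1)$ in the interpolation inequality
$$
\|e\|_{C^r}\le C\|e\|_\infty^{1-r/R}\|e\|_{C^R}^{r/R}.
$$
It follows that $\|e\|_{C^r}\to0$ as $\eta\to0$.

Create one cell for each component of $\Psi$. In it, mix the distribution just constructed, in equal parts, with the market that has $x=0$ and $S=\Lambda(-E\delta(v^*))$. This share lies in $[1/4,3/4]$ for small $\eta$. Since $x$ has mean zero, the residual of the cell is $\frac\kappa2\{Q(v)+e(v)-e(v^*)\}$.

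For each characteristic $l$, add a cell in which $x$ is the $l$th unit vector and $S=1/2$. Its residual is $-\beta_l$. Make the cells equally likely and use their indicators as instruments. ∎

**Proof of Theorem 2.** Let $\bar u=T^{-1}\sum_tu_t$. In exact arithmetic, rearranging the table weights gives
$$
\hat g-\bar g_T=(I_{n_\ell}\bar u-\bar u)+\sum_{i=1}^\ell f_i,\qquad f_i=\frac1T\sum_t\Big(\frac{1\{L_t\ge i\}}{\pi_i}-1\Big)(I_{n_i}-I_{n_{i-1}})u_t.
$$
Theorem 1(i) and Assumption 1 give $\sup_v\|u_t-I_nu_t\|\le Ce^{-cn}$. For $C_2$ large, the first term is therefore at most $\eta/(3\sqrt T)$.

At each $v$, the vector $f_i(v)$ is an average of independent centered terms. Hence
$$
\big(E\|f_i(v)\|^2\big)^{1/2}\le Ce^{-cn_i/2}(T\pi_i)^{-1/2}.
$$
Each coordinate of $f_i$ lies in a fixed space of continuous functions, of dimension $D_i\le Cn_i^{k'}$. Choose $D_i$ points that maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the supremum of any function in the space is at most the sum of its absolute values at these points.

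Since $\pi_i\ge n_i^{-(k'+1)}$, we obtain, for $C_2$ large,
$$
\sum_{i\ge1}\Big(E\sup_v\|f_i\|^2\Big)^{1/2}\le\frac C{\sqrt T}\sum_{i\ge1}n_i^{2k'}e^{-cn_i/2}\le\frac{\eta}{3\sqrt T}.
$$

Now compute the inversions, and round the summands, to accuracy $(\eta/T)^{C_3}$. The table weights and the norms of the operators are bounded by powers of $\log(T/\eta)$. For $C_3$ large, the extra error is at most $\eta/(3\sqrt T)$. This proves the error bound.

The tables have $\sum_{i\le\ell}O(n_i^{k'})=O(\log^{k'}(T/\eta))$ entries, each of $O(\log(T/\eta))$ bits. The expected number of inversions per market is $\sum_i\pi_iO(n_i^{k'})=O(n_0^{k'})$. ∎

**Proof of Corollary 2.** Part (i) follows from Theorem 2 and the triangle inequality.

For (ii), part (i) gives
$$
\|\bar g_T(\hat\theta)\|_W\le\inf_\theta\|\bar g_T(\theta)\|_W+o_p(T^{-1/2}).
$$
The function $\bar g_T$ does not depend on the order of the file. By Lemma 1, the functions $g_t(\theta)-g_t(\theta^*)$ are uniformly bounded and equicontinuous on $\Theta$. The uniform law of large numbers and identification give $\hat\theta\to_p\theta^*$.

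Near $\theta^*$, Lemma 1 bounds the derivatives of $g_t$ of every positive order, so $\sqrt T(\bar g_T-\bar m)$ is stochastically equicontinuous there. Also $\sqrt T\bar g_T(\theta^*)\to_dN(0,\Omega)$. Together with interiority and full rank, these are the hypotheses of Theorem 3.3 of Pakes and Pollard (1989), applied to $W^{1/2}\bar g_T$. Its conclusion is the stated limit. ∎

**Proof of Theorem 3.** *Step 1: encoding an array.* Fix $v^0<v^1$ in $(\underline v,\bar v)$. For each multi-index $\alpha$ with $|\alpha|\le n$, put
$$
v_\alpha=v^0\mathbf 1+(v^1-v^0)\alpha/n.
$$
There are $D=\binom{n+k}{k}$ such points. Let $y=(y_\alpha)$ be any array with entries in $\{0,2^{-n},\dots,1-2^{-n}\}$. Newton's formula
$$
Q_y(v)=\sum_{|\alpha|\le n}(\Delta^\alpha y)_0\prod_{l=1}^k\binom{n(v_l-v^0)/(v^1-v^0)}{\alpha_l}
$$
defines a polynomial of degree at most $n$ with $Q_y(v_\alpha)=y_\alpha$. The forward differences satisfy $|(\Delta^\alpha y)_0|\le2^{|\alpha|}$. Hence
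$$
\|Q_y\|_1\le\sum_{|\alpha|\le n}\frac{(Cn)^{|\alpha|}}{\alpha!}=\sum_{j\le n}\frac{(Ckn)^j}{j!}\le(Cek)^n=:R.
$$

Apply Theorem 1(ii) to $Q_y/R$ with $\eta=2^{-n}/(8R)$. Let $P_y$ be the resulting distribution, and let $f_y(v)=E_{P_y}\delta(v)$. With $\varsigma=\kappa2^{-n}/R$,
$$
|f_y(v_\alpha)-\kappa y_\alpha/R|\le\varsigma/8.
$$
The possible values of $\kappa y_\alpha/R$ are $\varsigma$ apart. Moreover $\varsigma\ge(2k)^{-C'n}\ge8\epsilon$ when the constant $c$ in the theorem is small. An estimate of $f_y(v_\alpha)$ to within $\epsilon$ therefore determines $y_\alpha$.

*Step 2: the models.* For each pair $(y,\alpha)$, define a model with $\beta=(\mu,\beta_p)\in[-2,2]^{k+1}$ and $2k+1$ equally likely cells. Let $e_l$ denote the $l$th unit vector.

- The first cell draws a market from $P_y$ and sets the last characteristic to one. Its residual is $f_y(v)-\beta_p$.
- For each $l\le k$, one cell has $(x,S)=(e_l,1/2)$. Its residual is $-\mu_l$.
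- For each $l\le k$, one cell is an equal mixture of $(\pm\lambda_0e_l,2/3)$, with a random sign, and $(0,\Lambda(-H(v_{\alpha l})))$. Its residual is $\{H(v_l)-H(v_{\alpha l})\}/2$.

The true value is $\mu^*=0$, $v^*=v_\alpha$, $\beta_p^*=f_y(v_\alpha)$. Since $\|x\|^2\le1/n$ under $P_y$, we have $\|\nabla f_y\|_1\le C/n$. This and the bounds on $H'$ give (2).

The model is just identified, so $A=G^{-1}$. The $\mu$-components of $A\bar m(\theta)$ equal $\mu$. Its $v$-components are $\{H(v_l)-H(v_l^*)\}/H'(v_l^*)$, and its $\beta_p$-component is $\beta_p-\beta_p^*+O(\|v-v^*\|/n)$. Thus (1) holds when $n\ge C$.

*Step 3: counting bits.* Draw $y$ uniformly. Condition throughout on the estimator's randomness and on the cell counts, which are independent of $y$. Let $\mathsf m$ be the memory state at the end of the first cell. Its joint law with $y$ does not depend on $\alpha$, and the rest of the file does not depend on $y$.

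For each $\alpha$, we can therefore continue the run from $\mathsf m$ and recover $y_\alpha$ with probability at least $2/3$. By Fano's inequality, the entropy of $y_\alpha$ given $\mathsf m$ is at most $1+n/3$ bits. Consequently,
$$
M\ge I(y;\mathsf m)\ge Dn-D(1+n/3)\ge Dn/3. \qquad∎
$$

**Proof of Corollary 3.** Take $n=\lceil C\log(1/\epsilon)\rceil$. Attach to each market the vector consisting of $1$, $Z_t'\delta_t(0)$, $Z_t'X_t$ and the values of $u_t$ at the nodes of $I_n$. This vector has dimension $D'=O(n^k)$.

Add each arriving market with weight $1/T$. Whenever $D'+1$ markets are held, their vectors are linearly dependent. Move the weights along a dependence until one of them reaches zero, and drop that market. This preserves the weighted sum and keeps the weights nonnegative. At the end, the weighted moment and $\bar g_T$ have the same interpolant, so Theorem 1(i) gives the upper bound.

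For the lower bound, use Step 1 of the preceding proof with $3\epsilon$ in place of $\epsilon$. For each $y$, take a file with instrument $1$ whose average inversion is uniformly within $\epsilon$ of $f_y$. Suppose that $m\le1/\epsilon$ markets always suffice.

Rounding their entries and weights gives a description in $Cm\log(1/\epsilon)$ bits that determines $f_y$ to within $3\epsilon$. It therefore determines $y$. Hence $Cm\log(1/\epsilon)\ge Dn$, which gives $m\ge c\log^k(1/\epsilon)$. ∎

**Proof of Theorem 4.** *Part (i).* With probability at least $2/3$, a sample of $O(k\log k)$ markets contains every cell, and then each $r_z$ is known. By (2), an approximate minimizer of $\max_z|r_z|$ over a grid of small constant mesh is within $\epsilon_0$ of $\theta^*$. The grid has $2^{O(k)}$ points.

*Step 1 for parts (ii) and (iii): sign equations.* Take a 3-CNF formula with at most one satisfying assignment. Replace each clause with literals $\ell_1,\ell_2,\ell_3\in\{0,1\}$ by the equation
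$$
\ell_1+\ell_2+\ell_3=1+y'+2y'',
$$
where $y'$ and $y''$ are new binary variables. This preserves the number of solutions.

Call all the variables $y_1,\dots,y_N$, and substitute $y_i=(1+\omega_0\omega_i)/2$ with $\omega_i\in\{-1,1\}$. Each equation becomes $\sum_{i=0}^Nb_i\omega_i=0$, with at most six nonzero coefficients, all bounded integers. If the formula is satisfiable, the solutions are a single pair $\pm\omega^*$. We normalize $\omega_0^*=1$.

*Step 2: the model.* Choose $v^0<v^1$ in $(\underline v,\bar v)$ with $v^0+v^1>\bar v$, such that
$$
c_3=\frac{H(v^0+v^1)}{\log2}\qquad\text{and}\qquad c_4=\frac{H(v^0)+H(v^1)}{\log2}
$$
are rational. This is possible because the map $(v^0,v^1)\mapsto(c_3,c_4)$ has a nonzero Jacobian when $v^0\ne v^1$. Put $\Delta=H(v^1)-H(v^0)>0$.

We name each characteristic by its unit vector. For $i=0,\dots,N$, introduce:

- characteristics $e_i,e_i'$ with random coefficients, whose means are $\mu_i,\mu_i'$ and whose variances are $v_i,v_i'$;
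- characteristics $a_i,a_i'$ with fixed coefficients $\gamma_i,\gamma_i'$.

Add characteristics $e_c$ and $e_p$ with fixed coefficients $\beta_c$ and $\beta_p$. Thus $k=2(N+1)$. Let $\beta_p$ range over $[-2,0]$, and let every other linear coefficient range over $[-2,2]$.

Fix a target index $l\in\{1,\dots,N\}$. The cells are listed below. Rows 2–5 appear for every $i$, and rows 2 and 3 also appear in primed form. Row 6 appears once for each equation.

| Row | $x$ | $S$ | Residual |
|---|---|---|---|
| 1 | $e_c$ | $2/3$ | $\log2-\beta_c$ |
| 2 | $e_i$ | $1/2$ | $-\mu_i$ |
| 3 | $\lambda_0e_i+a_i$ | $2/3$ | $H(v_i)-\lambda_0\mu_i-\gamma_i$ |
| 4 | $\lambda_0(e_i+e_i')+c_3e_c$ | $2/3$ | $H(v_i+v_i')-\lambda_0(\mu_i+\mu_i')-c_3\beta_c$ |
| 5 | $a_i+a_i'-c_4e_c$ | $1/2$ | $c_4\beta_c-\gamma_i-\gamma_i'$ |
| 6 | $\sum_ib_i(a_i-a_i')$ | $1/2$ | $-\sum_ib_i(\gamma_i-\gamma_i')$ |
| 7 | $e_p+3(a_0-a_0')+(a_l-a_l')$ | $1/2$ | $-\beta_p-3(\gamma_0-\gamma_0')-(\gamma_l-\gamma_l')$ |

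There are $O(k)$ cells, and their entries lie in a fixed finite set of rationals. They can be written down from the formula alone.

Suppose that the formula is satisfiable, and define $\theta^*$ as follows. Set $\beta_c=\log2$ and $\mu_i=\mu_i'=0$. Set $(v_i,v_i')=(v^1,v^0)$ if $\omega_i^*=1$, and $(v^0,v^1)$ otherwise. Set $\gamma_i=H(v_i)$, $\gamma_i'=H(v_i')$ and
$$
\beta_p=-(3+\omega_l^*)\Delta\in\{-2\Delta,-4\Delta\}.
$$
Every residual vanishes at $\theta^*$. The point is interior, since $4\Delta\le4\log(3/2)<2$.

*Step 3: conditioning.* Each residual is Lipschitz in a bounded number of coordinates. This gives the upper bound in (2).

For the lower bound, let $e=\max_z|r_z(\theta)|$. Rows 1–3 give
$$
\beta_c=\log2+O(e),\qquad\mu_i=O(e),\qquad\gamma_i=H(v_i)+O(e),
$$
and likewise for the primed variables. Row 4 gives $v_i+v_i'=v^0+v^1+O(e)$. Row 5 then gives $\phi(v_i)=O(e)$, where
$$
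\phi(v)=H(v)+H(v^0+v^1-v)-H(v^0)-H(v^1).
$$
On $[\underline v,\bar v]$ we have $\phi''\le-c<0$, and $\phi$ vanishes at $v^0$ and $v^1$. Hence $|\phi(v)|\ge\frac c2|v-v^0||v-v^1|$.

Each pair $(v_i,v_i')$ is therefore within $O(e)$ of $(v^1,v^0)$ or of $(v^0,v^1)$. Set $\omega_i=1$ in the first case and $\omega_i=-1$ in the second. Then $\gamma_i-\gamma_i'=\omega_i\Delta+O(e)$.

Suppose that $e$ is below a small constant. Row 6 forces each integer $\sum_ib_i\omega_i$ to vanish, so $\omega=\pm\omega^*$. Row 7 and $\beta_p\le0$ force $\omega_0=1$. Thus $\omega=\omega^*$ and $\|\theta-\theta^*\|_\infty=O(e)$. For larger $e$, the same bound holds because $\Theta$ has bounded diameter in the sup norm. All constants depend only on $(\underline v,\bar v)$, so the model belongs to $\mathcal H_k$.

*Step 4: the reduction.* Take $\epsilon_0=\Delta/2$. An estimate of $\beta_p$ with this accuracy reveals $\omega_l^*$. For each $l$, run the estimator $O(\log N)$ times, stop it at its time bound, and take a majority vote. Then check the resulting assignment.

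This procedure never accepts an unsatisfiable formula. It accepts a uniquely satisfiable one with probability at least $2/3$. Valiant and Vazirani (1986) show that a randomized polynomial-time algorithm with these properties implies $\mathrm{NP}=\mathrm{RP}$. Their result applies to 3-CNF formulas because the usual reduction preserves the number of solutions. This proves (ii).

For (iii), suppose that time $O(2^{ck})$ is achievable for every $c>0$. Fix $a>0$. The sparsification lemma of Impagliazzo, Paturi and Zane (2001) writes a 3-CNF formula on $n$ variables, in time $2^{an}\mathrm{poly}(n)$, as a disjunction of at most $2^{an}$ such formulas with $O_a(n)$ clauses each.

If the original formula has at most one solution, so does each of these, and each yields $k=O_a(n)$. Taking $c$ small, we decide formulas with at most one solution in randomized time $O(2^{3an})$, for every $a>0$. Calabro, Impagliazzo, Kabanets and Paturi (2008) show that general 3-SAT then has randomized $O(2^{an})$-time algorithms for every $a>0$. This contradicts the hypothesis. ∎
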